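# A Deterministic Almost-Linear Auction Algorithm for Shortest Paths with Nonnegative Reduced Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Auction algorithms find a shortest path by extending and contracting one candidate path while raising node prices. Cerulli, De Leone and Piacente proved that their modified auction algorithm terminates on feasible problems with integer data, positive cycles and a condition on the forward stars. The best bounds we know for later variants are quadratic in the number of nodes. For a directed graph with $n$ nodes, $m$ arcs, real lengths and given dual feasible prices, we present a deterministic auction algorithm that makes $n^{1+o(1)}$ extensions and contractions and $m^{1+o(1)}$ other operations. It stores $n^{o(1)}$ words per node, and its candidate path may pass through a node twice. For integer data, a variant keeps the path simple at the cost of a factor logarithmic in the largest reduced cost. The intermediate candidate paths need not be shortest paths, and we show that keeping them shortest forces $\Omega(n^2)$ extensions and contractions in the worst case.

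## 1. Introduction

This paper gives an auction algorithm for the shortest path problem that, starting from dual feasible prices, needs an almost linear number of extensions and contractions in the worst case.

The auction algorithm for shortest paths is due to Bertsekas [4]. It works at the end of a candidate path that starts at the origin, and its running time is pseudopolynomial. Cerulli, De Leone and Piacente [7] observed that larger price increases save contractions. Their main result [7, Theorem 3.9] is that the resulting Modified Auction Algorithm finds a shortest path after finitely many extensions and contractions. It assumes dual feasible initial prices, positive cycles, a condition on the forward stars, a reachable destination and integer data.

Strongly polynomial auction algorithms were obtained through graph reduction by Pallottino and Scutellà [19] and by Bertsekas, Pallottino and Scutellà [6]. The running times in [6] are $O(n\min\{m,n\log n\})$ and $O(n^2)$. Cerulli, Festa and Raiconi introduced graph collapsing [8] and an $O(n^2)$ method with virtual sources [9]. More recently, Bertsekas [5] studied versions with arbitrary initial prices and $\epsilon$-scaling. We know of no published subquadratic bound for an auction algorithm of this family, even on sparse graphs.

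We apply large price increases at many scales at once. With

$$\Phi=2^{O(\sqrt{\log n\,\log\log n})}=n^{o(1)},$$

our results are the following.

* Given real lengths and dual feasible prices, our deterministic algorithm makes at most $n\Phi$ extensions and contractions and $m\Phi$ other operations (Theorem 3.8). None of the other assumptions of [7] is needed. The algorithm stores $2^{O(\sqrt{\log n})}$ words per node, and a node may occur twice on the candidate path.
* If the reduced costs are integers in $[0,c_{\max}]$, a variant keeps the candidate path simple and stores $O(\log n)$ words per node. Both bounds are then multiplied by $\log(2+c_{\max})$ (Theorem 3.9).

The exponent of $n$ is optimal, since the final path alone may require $n-1$ extensions. A new algorithm is necessary for such a bound: the candidate paths of [7] are always shortest paths, and this property forces quadratically many operations (Proposition 4.1). Our improvement concerns methods that work only at the end of one path. With unrestricted access to memory, the algorithms of [10, 11] are faster.

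Several ingredients have precedents. Recursive searches with $n^{o(1)}$ overhead were used in undirected graphs by Awerbuch and Gallager [3] for distributed breadth-first search, and by Awerbuch, Betke, Rivest and Singh [2] for exploration by a robot. Ghaffari and Trygub [13] obtain nearly linear message complexity for undirected graphs with polynomially bounded integer weights. Growing a region until its volume stops doubling goes back to Awerbuch [1], and overlapping regions of this kind are used in directed graphs by Li [17]. Repeated reweighting appears in [12, 16], and strong components of short arcs in [15, 18]. Our contribution is a multilevel price increase that never searches backwards along an arc, together with a reduction from real to small integer lengths that a single path can carry out.

Section 2 describes the algorithm, and Section 3 proves convergence and the bounds. Section 4 compares it with earlier auction algorithms.

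## 2. The Multilevel Auction Algorithm

Let $\mathcal G=(\mathcal N,\mathcal A)$ be a directed graph without loops or parallel arcs, with real lengths $c_{ij}$, origin $s$ and destination $t$. The dual of the shortest path problem is

$$\text{maximize } \pi_s-\pi_t\quad\text{subject to}\quad c_{ij}-\pi_i+\pi_j\ge 0,\quad (i,j)\in\mathcal A. \tag{1}$$

We make one assumption, which is also needed in Step 0 of the algorithm of [7].

**Assumption 1.** A feasible solution of (1) is given.

For nonnegative lengths the zero vector will do. We replace the lengths by their reduced costs, which preserves shortest paths, so from now on $c\ge0$. The algorithm sees only the part of the graph reachable from $s$. We therefore let $\mathcal N$ and $\mathcal A$ denote that part, with $n=|\mathcal N|\ge2$ and $m=|\mathcal A|$.

A *single-path algorithm* maintains a directed walk $P$ from $s$, called the candidate path, a *record* at each node, and a working *register*. It can access only the register, the record of the terminal node of $P$, the arcs leaving that node, and the records of their heads. It has no other knowledge of the graph.

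A *move* is an extension of $P$ by one arc or a contraction of its last arc. The other operations, called *elementary steps*, are additions, subtractions and comparisons of reals, and the usual operations on pointers and $O(\log n)$-bit integers. A word holds one such item. Our register has $O(\log n)$ words. Some restriction of this kind is essential, since otherwise one search could copy the graph into the register.

All logarithms are to base 2. Put

$$\lambda=\lceil\log 2n\rceil,\qquad b=2^{\lceil\sqrt{\lambda\log\lambda}\rceil},\qquad \sigma=2^{\lceil\sqrt\lambda\rceil},\qquad W_\ell=b^\ell,\qquad R_\ell=(2\lambda b)^\ell .$$

Let $\kappa=\lceil m/n\rceil$. The *volume* of a node set $X$ is

$$\mu(X)=\sum_{u\in X}\bigl(1+\lfloor \deg^+(u)/\kappa\rfloor\bigr),$$

so that $\mu(\mathcal N)\le 2n$. We assign *cost* 1 to a move and $1/\kappa$ to an elementary step. Since $\kappa n\le 3m$, a total cost of $n\Phi$ gives both of the bounds we seek. The notation $\tilde O$ hides a fixed power of $\log n$.

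A set $X$ is *rooted at* $v\in X$ if all its nodes are reachable from $v$ inside $X$. Suppose that $v$ is the terminal node and that membership in $X$ can be read from the records. A depth-first search then scans $X$ and the arcs leaving its nodes, and returns to $v$, at cost $\tilde O(\mu(X))$. We call this a *tour* of $X$. At all times, the part that it appends to $P$ is a simple path in $X$. Parent pointers and scan positions are kept in the records, so a tour can also be retraced backwards.

### Raising prices

The first three procedures work with nonnegative integer lengths $w$. A nonnegative integer vector $p$ is *feasible on* a node set $F$ if $p_i\le w_{ij}+p_j$ for every arc inside $F$. A *bid* explores a region from the terminal node $v$ and proposes price increases on it. A *round* combines bids in order to raise a whole set $Z\subseteq F$ by $W_\ell$.

**Procedure $\mathrm{Bid}_\ell(F,v)$**

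**Step 0:** If $\ell=0$, let $X$ be the set of nodes reachable from $v$ inside $F$ along arcs with $w_{ij}=0$. Return $X$ and its indicator vector.

**Step 1:** Otherwise set $Z=\{v\}$ and $p=0$.

**Step 2:** Perform a *phase*, consisting of $b$ successive calls of $\mathrm{Round}_{\ell-1}(F,Z,p)$. If the phase more than doubled $\mu(Z)$, repeat Step 2. Otherwise return $(Z,p)$.

**Procedure $\mathrm{Round}_\ell(F,Z,p)$**

**Step 0:** Set $Y=Z$. Set $q=W_\ell$ on $Z$ and $q=0$ on $F\setminus Z$.

**Step 1:** Tour $Z$, scanning each arc $(i,j)$ with $i\in Z$ and $j\in F$. If $w_{ij}-p_i<W_\ell$ and currently $q_j<W_\ell$, then:

* extend $P$ to $j$ and compute $(X,p')=\mathrm{Bid}_\ell(F',j)$, where $F'=\{u\in F:q_u<W_\ell\}$;
* add $X$ to $Y$, and set $q_u=\max\{q_u,\min\{p'_u,W_\ell\}\}$ for $u\in X$;
* contract $P$ to $i$.

**Step 2:** Replace $(Z,p)$ by $(Y,p+q)$.

The next procedure computes distances from an origin $o$ in a graph $H$, given an integer $\Delta\le 2n^3$ that bounds all of them. Let $U$ be rooted at the terminal node. There are two cases.

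* With a *real origin*, $H=\mathcal G[U]$ and $o$ is the terminal node.
* With a *virtual origin*, $H$ consists of $\mathcal G[U]$ and a new node $o$ with an arc to each $j\in U$. The length of this arc is stored at $j$, and the data of $o$ are kept in the register. A round scans the arcs $(o,j)$ by touring $U$, and makes the bid at $j$, if one is due, when the tour first reaches $j$. Another tour of $U$ carries out Step 2 of the round.

**Procedure $\mathrm{Ascent}(H,o,\Delta)$**

**Step 0:** Set $\pi=0$.

**Step 1:** If $\Delta=0$, return the values $\pi_o-\pi_u$. Otherwise take the largest $\ell$ with $2R_\ell\le\Delta+1$.

**Step 2:** Run $\mathrm{Round}_\ell$ on all of $H$ with $Z=\{o\}$, $p=0$ and the lengths $w_{ij}-\pi_i+\pi_j$. Add the resulting $q$ to $\pi$, subtract $W_\ell$ from $\Delta$, and go to Step 1.

### Real lengths

Each node has a label $y_u\in[0,\infty]$. To *relax* an arc $(i,j)$ is to set $y_j=\min\{y_j,y_i+c_{ij}\}$. In the next two procedures $U$ is rooted at the terminal node.

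**Procedure $\mathrm{Sweep}(U,S,B)$**, for $S\subseteq U$ and a set $B$ of arcs inside $S$

Take the strong components $K$ of $(S,B)$ in topological order. For each one, call $\mathrm{Solve}(K)$ and then relax all arcs from $K$ to $U$.

**Procedure $\mathrm{Solve}(U)$**, for $\mathcal G[U]$ strongly connected

**Step 0:** If $|U|=1$ or all labels in $U$ are infinite, return.

**Step 1:** Call a subset of $U$ *heavy* if its volume exceeds $(1-1/\sigma)\mu(U)$. Find the least $\theta\ge0$ for which $U$, with its arcs of length at most $\theta$, has a heavy strong component $C$.

**Step 2:** Run Sweep with $S=U\setminus C$ and all arcs inside $S$. Then set $a=\min_{u\in C}y_u$.

**Step 3:** If $\theta=0$, set $y_u=a$ for all $u\in C$. Otherwise define

$$\varepsilon=\frac{\theta}{2n^2},\qquad \rho(z)=\left\lfloor\frac{\min\{\max\{z,0\},n\theta\}}{\varepsilon}\right\rfloor,\qquad w_{ij}=\rho(c_{ij}),\qquad w_{ou}=\rho(y_u-a).$$

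Compute the $w$-distances $f$ from the virtual origin $o$ by Ascent, with $\Delta=2n^3$. Run $\mathrm{Sweep}(U,U,B)$ with

$$B=\{(i,j)\text{ inside }U:\ w_{ij}+f(i)-f(j)\le n\}. \tag{2}$$

**Step 4:** Relax all arcs from $C$ to $U$, and repeat the sweep of Step 2.

We can now state the whole method.

**Multilevel Auction Algorithm**

**Step 0:** Tour the graph to find $n$ and $m$. If $t$ is not met, report this and stop. Set $y_s=0$ and all other labels to $\infty$.

**Step 1:** Run $\mathrm{Sweep}(\mathcal N,\mathcal N,\mathcal A)$.

**Step 2:** Search depth-first from $s$ along the arcs with $y_j=y_i+c_{ij}$. Stop when $t$ is the terminal node.

**Remark 1.** Sets and vectors are stored in the records, with separate fields for each active call. A blank field stands for zero or non-membership. When a bid returns, its caller reads and erases the result by touring $X$, so no work is needed to initialize unexplored nodes. Membership in $F'$ is tested by reading the fields $q$ of the $O(\log n)$ enclosing rounds.

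**Remark 2.** Rounding requires no division. The value $\rho(z)$ is the largest integer $r\in[0,2n^3]$ with $r\theta\le 2n^2\max\{z,0\}$. Binary search finds it with $O(\log^2n)$ additions and comparisons, and we recompute it whenever it is needed.

## 3. Convergence of the Multilevel Auction Algorithm

Lemmas 3.1–3.3 show that Ascent solves problems with small integer distances at almost linear cost. Lemmas 3.4–3.7 pass from these problems to real lengths.

Write $d^w_F$ for the $w$-distance inside $F$. An output $(X,p)$ of $\mathrm{Bid}_\ell(F,v)$ is *valid* if $X\subseteq F$ is rooted at $v$ and

* **(B1)** $p$ is feasible on $F$ and vanishes outside $X$;
* **(B2)** the *core* $\{u:p_u\ge W_\ell\}$ contains $v$ and has volume at least $\mu(X)/2$;
* **(B3)** $d^w_F(v,u)+p_u\le R_\ell$ for all $u\in X$.

**Lemma 3.1.** *Consider a call of $\mathrm{Round}_\ell(F,Z,p)$ in which all bids are valid. Suppose that the initial $p$ is feasible on $F$ and vanishes outside $Z$. Then the final $Y$ and $q$ have the following properties.*

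*(a) The vector $p+q$ is feasible on $F$ and vanishes outside $Y$.*

*(b) If $v\in F$ and $d^w_F(v,u)+p_u\le D$ on $Z$, then $d^w_F(v,u)+p_u+q_u\le D+W_\ell+R_\ell-1$ on $Y$.*

*(c) The volumes of the sets $X$ returned by the bids sum to at most $2\mu(Y\setminus Z)$.*

**Proof.** Write $W=W_\ell$ and $R=R_\ell$. During the round, $q$ never decreases and never exceeds $W$.

(a) The claim about the support is immediate. Let $(i,j)$ be an arc inside $F$.

Suppose first that $i\in Z$, so that $q_i=W$. If $q_j=W$ at the end, the inequality for $p+q$ follows from that for $p$. If $q_j<W$ at the end, then no bid was made at $j$, by (B2). Hence $w_{ij}-p_i\ge W$, that is, $p_i+q_i\le w_{ij}$.

Suppose next that $i\notin Z$. Then $p_i=0$, and we may assume $q_i>0$. Thus $q_i=\min\{p'_i,W\}$ for some bid on a set $F'$ containing $i$. If $j\in F'$, then (B1) gives

$$q_i\le w_{ij}+\min\{p'_j,W\}\le w_{ij}+q_j.$$

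If $j\notin F'$, then $q_j=W\ge q_i$. In both cases $p_i+q_i\le w_{ij}+p_j+q_j$.

(b) On $Z$ the left side is at most $D+W$, and $R\ge1$. For $u\in Y\setminus Z$ we have $p_u=0$. Among the bids whose set contains $u$, choose one with the largest $p'_u$, so that $q_u\le p'_u$. Let $(i,j)$ be the arc that started it. By integrality, $w_{ij}\le p_i+W-1$. Therefore

$$d^w_F(v,u)+q_u\le d^w_F(v,i)+w_{ij}+d^w_{F'}(j,u)+p'_u\le D+W-1+R.$$

(c) The core of a bid lies in $Y\setminus Z$ and is excluded from all later sets $F'$ of the round. The cores are therefore disjoint, and (B2) gives the bound. □

Let $L$ be the largest integer with $R_L\le n^3$. Only levels $\ell\le L$ are used, and

$$L\le 3\lambda/\log b\le 3\sqrt{\lambda/\log\lambda}. \tag{3}$$

**Lemma 3.2.** *For $\ell\le L$, $\mathrm{Bid}_\ell(F,v)$ returns a valid pair $(X,p)$ at cost at most $\alpha_\ell\mu(X)$, where $\alpha_\ell=\tilde O(2^\ell b)$. Throughout the call, the part that it appends to $P$ is a simple path from $v$ inside $F$.*

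**Proof.** At level 0, every arc from $X$ to $F\setminus X$ has length at least 1. This gives (B1), and the other claims are immediate.

Assume the lemma for level $\ell$, and consider a bid of level $\ell+1$. Each set added to $Z$ is rooted at the head of an arc leaving $Z$, so $Z$ remains rooted at $v$. Lemma 3.1(a) gives (B1).

Every phase except the last more than doubles $\mu(Z)$, and $1\le\mu(Z)\le2n$. There are thus at most $\lambda$ phases and $\lambda b$ rounds. Applying Lemma 3.1(b) repeatedly, starting from $D=0$, we get

$$d^w_F(v,u)+p_u\le\lambda b(W_\ell+R_\ell)\le R_{\ell+1}\qquad(u\in X),$$

which is (B3).

The nodes in $Z$ at the start of the last phase include $v$ and have volume at least $\mu(X)/2$. That phase raises each of them by $bW_\ell=W_{\ell+1}$. This proves (B2).

The sets $Y\setminus Z$ of different rounds are disjoint subsets of $X$. By Lemma 3.1(c), the bids of level $\ell$ in all rounds together cost at most $2\alpha_\ell\mu(X)$. The remaining work, including reading and erasing their results, is $\tilde O(\mu(X))$ per round. We may therefore take

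$$\alpha_{\ell+1}=2\alpha_\ell+\tilde O(b),$$

where the last term is bounded independently of $\ell$. The cost bound follows.

Finally, the appended path consists of a simple path in $Z$, possibly followed by a simple path in a set $F'$ disjoint from $Z$. During Step 2 of a round it is a simple path in $Y$. □

**Lemma 3.3.** *Ascent returns the distances from $o$ at cost $2^{O(\sqrt{\lambda\log\lambda})}\mu(U)$. The part that it appends to $P$ lies in $U$. This part is a simple path for a real origin, and a concatenation of at most two simple paths for a virtual origin.*

**Proof.** We show that, at Step 1, the reduced lengths $w_{ij}-\pi_i+\pi_j$ are nonnegative and all reduced distances $g(u)$ from $o$ are at most $\Delta$. This holds initially, and Lemma 3.1(a) preserves nonnegativity.

A round changes $g(u)$ to $g(u)+q_u-W_\ell$. For $u\notin Y$ this is at most $\Delta-W_\ell$. For $u\in Y$, Lemma 3.1(b) with $D=0$ bounds it by $R_\ell-1$. This is also at most $\Delta-W_\ell$, because $W_\ell+R_\ell\le2R_\ell\le\Delta+1$. The invariant is thus preserved, and $\Delta$ stays nonnegative. When $\Delta=0$, all reduced distances vanish, so the original distance to $u$ is $\pi_o-\pi_u$.

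By the maximality of $\ell$,

$$\Delta<2R_{\ell+1}\le QW_\ell,\qquad\text{where } Q=2b(2\lambda)^{L+1}.$$

Each round therefore multiplies the integer $\Delta$ by at most $1-1/Q$, and there are $O(Q\lambda)$ rounds. By Lemmas 3.1(c) and 3.2, each costs $\tilde O(2^Lb\,\mu(U))$. The total is $\tilde O(b^2(4\lambda)^L\mu(U))$, and (3) gives the stated bound.

With a real origin, all bids avoid $o$, so the appended path is simple by Lemma 3.2. With a virtual origin, it is the path of a tour followed by a simple path used to make or read a bid. □

We turn to Solve. The threshold $\theta$ exists because $\mathcal G[U]$ is strongly connected, and it is either zero or an arc length. The heavy component $C$ is unique because $\sigma\ge2$.

**Lemma 3.4.** *In $\mathrm{Solve}(U)$, the components swept in Step 2 have total volume less than $\mu(U)/\sigma$, and so do those swept in Step 4. No component swept in Step 3 is heavy. In particular, the recursion has depth $O(\sigma\lambda)$.*

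**Proof.** The first claim holds because $C$ is heavy.

For the second, let $\theta>0$. Summing the inequality in (2) around a simple cycle of $B$ shows that the cycle has $w$-length at most $n^2$. Each of its arcs thus satisfies

$$\rho(c_{ij})\le n^2<2n^2=\rho(\theta),$$

and hence $c_{ij}<\theta$. Every strong component of $(U,B)$ is consequently contained in a strong component formed by the arcs of length less than $\theta$. By the minimality of $\theta$, none of these is heavy.

Every recursive call thus has volume at most $(1-1/\sigma)\mu(U)$, which bounds the depth. □

**Lemma 3.5.** *(a) Let $y^0$ be the labels at the start of $\mathrm{Solve}(U)$, and let $d_U$ denote $c$-distance inside $U$. The call changes no label outside $U$, and ends with*

$$y_u=\delta(u):=\min_{v\in U}\{y^0_v+d_U(v,u)\}\qquad(u\in U).$$

*(b) Consider a path in $(S,B)$, possibly followed by one more arc to a node of $U$. After $\mathrm{Sweep}(U,S,B)$, the label of its last node is at most the initial label of its first node plus its $c$-length.*

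**Proof.** Labels never increase. Statement (b) follows whenever (a) holds for the components of $(S,B)$. Indeed, the path meets these components in topological order, each in one contiguous segment. The call of Solve accounts for that segment, and the subsequent relaxation accounts for the next arc.

We prove (a) by induction on $\mu(U)$. By Lemma 3.4, we may use (b) for the sweeps within the call. The cases of Step 0 are trivial, and otherwise $\delta$ is finite on $U$.

Every assignment gives a node of $U$ a value equal to the label of a node of $U$ plus the length of a path from that node inside $U$. Hence $y\ge\delta$ throughout. Call $u$ *correct* when $y_u=\delta(u)$. A correct node remains correct. Call a path from $v$ to $u$ inside $U$ *optimal* if $y^0_v$ plus its length equals $\delta(u)$. All prefixes of an optimal path are optimal, and its first node is correct from the start.

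*Step 2.* By (b), this step makes every optimal path correct up to and including its first node in $C$. If the path avoids $C$, all its nodes become correct. Since $\delta$ is nondecreasing along optimal paths, it follows that $a=\min_C\delta$. As $C$ is strongly connected by arcs of length at most $\theta$,

$$a\le\delta(u)\le a+(n-1)\theta\qquad(u\in C). \tag{4}$$

*Step 3.* We claim that this step makes all of $C$ correct. For $\theta=0$ this follows from (4).

Let $\theta>0$. Take an optimal path to $u\in C$, and let $v$ be its first node in $C$. Let $x$ be any node on the segment from $v$ to $u$. By (4), $0\le\delta(x)-a<n\theta$. We show that

$$\delta(x)-a-n\varepsilon<\varepsilon f(x)\le\delta(x)-a. \tag{5}$$

For the upper bound, follow the arc $(o,v)$ and then the segment as far as $x$. The bound holds because $y_v=\delta(v)\ge a$ and $\varepsilon\rho(z)\le z$ for $z\ge0$.

For the lower bound, take a simple $w$-shortest path from $o$ to $x$. It has at most $n$ arcs; let $(o,v')$ be the first. If the argument of $\rho$ on one of these arcs is at least $n\theta$, then $\varepsilon f(x)\ge n\theta>\delta(x)-a$. Otherwise $\varepsilon\rho(z)>z-\varepsilon$ on each arc, and

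$$\varepsilon f(x)>y_{v'}-a+d_U(v',x)-n\varepsilon\ge\delta(x)-a-n\varepsilon.$$

This proves (5).

For an arc $(i,j)$ of the segment, (5) yields

$$\varepsilon\bigl(w_{ij}+f(i)-f(j)\bigr)<c_{ij}+\delta(i)-\delta(j)+n\varepsilon=n\varepsilon.$$

So the whole segment lies in $B$. Since $v$ is correct, the sweep makes $u$ correct.

*Step 4.* It remains to treat a node $u\notin C$ with an optimal path that meets $C$. The last node of this path in $C$ is correct, and the relaxation makes its successor correct. The rest of the path lies in $U\setminus C$, so the final sweep makes $u$ correct. □

Next we verify that the components and the threshold can be found from the end of the candidate path. We use the following consequence of the quantile summaries of Greenwald and Khanna [14]. A deterministic comparison algorithm can read $M\le n^2$ keys once, using $O(\log n)$ words and $\tilde O(1)$ steps per key, and return one of the keys such that at most $3M/4$ keys are smaller and at most $3M/4$ are larger.

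Call $P$ *ready for* $U$ if $P$ is simple, meets $U$ only in its terminal node, and $U$ is rooted at that node.

**Lemma 3.6.** *Suppose that $P$ is ready for $U$. Apart from its calls of Solve, $\mathrm{Sweep}(U,S,B)$ can be performed at cost $\tilde O(\mu(U))$ with $P$ simple, and $P$ is ready for $K$ at each call $\mathrm{Solve}(K)$. Step 1 of $\mathrm{Solve}(U)$ can also be performed at cost $\tilde O(\mu(U))$ with $P$ simple.*

**Proof.** Make an outer tour of $U$. On first reaching a node $v\in S$ that no inner search has visited, start an inner depth-first search of $(S,B)$ from $v$, entering only nodes not visited by an inner search. Every proper ancestor of $v$ in the outer tour is either outside $S$ or already visited in this sense. Hence $P$ stays simple.

Together, the inner searches form a depth-first search of $(S,B)$, on which we run Tarjan's strong components algorithm [20]. Search numbers and low-link values are stored in the records, and a low-link value is carried to the parent in the register. No explicit stack is needed, since a node is on Tarjan's stack exactly when it is numbered but not yet assigned to a component.

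When the search finishes the root $r$ of a component $K$, the nodes of $K$ are the unassigned descendants of $r$, including $r$, and they form a subtree. One tour of that subtree marks $K$ and computes its volume. At this moment $P$ is ready for $K$, because $r$ was the first node of $K$ visited by an inner search, while all other nodes of $P$ in $S$ were visited before $r$.

The roots finish in reverse topological order. Now retrace the outer and inner searches backwards, using the stored trees and scanning the forward stars in reverse order. The moments at which the roots finished recur in topological order, with the same candidate paths. At each of them, call $\mathrm{Solve}(K)$ and then tour $K$ to relax its arcs. The components are disjoint, so the cost is as claimed.

The first pass alone tests whether a given threshold yields a heavy component. To find $\theta$, test 0 first. If this fails, maintain a failing lower threshold, initially 0, and a successful upper threshold, initially the largest length inside $U$. In one tour, feed the lengths strictly between the thresholds to the quantile algorithm. Test the returned length and update the corresponding threshold. After $O(\log n)$ tests no length lies strictly between the two, and the upper one is $\theta$. □

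**Lemma 3.7.** *If $P$ is ready for $U$, then $\mathrm{Solve}(U)$ costs at most $2^{O(\sqrt{\lambda\log\lambda})}\mu(U)$.*

**Proof.** Put $V=\mu(U)$. By Lemmas 3.3 and 3.6, the cost outside recursive calls is at most $\Psi V$, for some $\Psi=2^{O(\sqrt{\lambda\log\lambda})}$ independent of $U$. Define $\gamma>0$ by $\sigma^\gamma=6$. We prove by induction that the total cost is at most $2\sigma\Psi V^{1+\gamma}$.

We bound the sum of $\mu(K)^{1+\gamma}$ over the recursive calls using Lemma 3.4. Steps 2 and 4 each contribute at most $(V/\sigma)^{1+\gamma}$. In Step 3 the volumes sum to at most $V$, and none exceeds $(1-1/\sigma)V$. By convexity, they contribute at most

$$\bigl((1-1/\sigma)V\bigr)^{1+\gamma}+(V/\sigma)^{1+\gamma}.$$

Altogether,

$$\sum_K\mu(K)^{1+\gamma}\le\Bigl(1-\frac1\sigma+\frac{3}{6\sigma}\Bigr)V^{1+\gamma}=\Bigl(1-\frac1{2\sigma}\Bigr)V^{1+\gamma}.$$

The total cost is therefore at most $\Psi V+(2\sigma-1)\Psi V^{1+\gamma}\le2\sigma\Psi V^{1+\gamma}$, which completes the induction. The lemma follows because $V^\gamma\le 6^{\lambda/\log\sigma}\le6^{\sqrt\lambda}$ and $\sigma=2^{O(\sqrt\lambda)}$. □

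We can now prove the main result.

**Theorem 3.8.** *Let the arc lengths be real and let Assumption 1 hold. The Multilevel Auction Algorithm is a deterministic single-path algorithm that terminates after at most*

$$n\cdot2^{O(\sqrt{\log n\,\log\log n})}$$

*extensions and contractions and $m\cdot2^{O(\sqrt{\log n\,\log\log n})}$ elementary steps. If $t$ is unreachable, it reports this. Otherwise the final candidate path is a shortest path from $s$ to $t$, and the labels are the reduced-cost distances from $s$ to all reachable nodes.*

*No node ever occurs more than twice on the candidate path. The register has $O(\log n)$ words, and each record has $2^{O(\sqrt{\log n})}$ words.*

**Proof.** Step 0 decides whether $t$ is reachable. Every finite label is the length of a walk from $s$. By Lemma 3.5(b), applied to shortest paths from $s$, the labels after Step 1 are therefore the distances. All arcs of a shortest path satisfy $y_j=y_i+c_{ij}$, so Step 2 reaches $t$. The path it finds has length $y_t$.

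Steps 0 and 2 cost $\tilde O(n)$. The initial path $(s)$ is ready for $\mathcal N$, and the strong components of $\mathcal G$ have total volume at most $2n$. By Lemmas 3.6 and 3.7, Step 1 costs $n\,2^{O(\sqrt{\lambda\log\lambda})}$. This gives both operation counts.

By Lemma 3.6, $P$ is simple outside calls of Ascent, and it is ready for $U$ when such a call begins. By Lemma 3.3, no node occurs more than twice during the call.

Each active call of Sweep or Solve uses $O(1)$ fields per node. Its $O(1)$ local variables are saved, during a recursive call, in the record of the node where that recursive call starts and ends. There are $O(\sigma\lambda)$ active calls by Lemma 3.4. At most one call of Ascent is active, and it needs $O(L+1)$ words in each record and in the register. The quantile summary needs $O(\log n)$ words of the register. □

For integer data the virtual origin can be avoided.

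**Theorem 3.9.** *Let Assumption 1 hold, with reduced costs that are integers in $[0,c_{\max}]$. Allow shifts on words of $O(\log(n(2+c_{\max})))$ bits. There is a deterministic single-path algorithm with the output of Theorem 3.8 whose candidate path is always simple, and whose register and records have $O(\log n)$ words each. Its operation counts are at most those of Theorem 3.8 multiplied by $\log(2+c_{\max})$.*

**Proof.** Replace Step 1 by Gabow's scaling [12]. Let $f_r$ denote the distances from $s$ for the lengths $\lfloor c_{ij}/2^r\rfloor$. For $r=\lceil\log(1+c_{\max})\rceil$ we have $f_r=0$. Given $f_{r+1}$, put

$$w_{ij}=\lfloor c_{ij}/2^r\rfloor+2f_{r+1}(i)-2f_{r+1}(j).$$

Since $\lfloor c_{ij}/2^r\rfloor-2\lfloor c_{ij}/2^{r+1}\rfloor\in\{0,1\}$, these lengths are nonnegative, and they are at most 1 along shortest paths of the previous scale. The $w$-distances from $s$, which equal $f_r-2f_{r+1}$, are therefore less than $n$.

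One call of Ascent with the real origin $s$ and $\Delta=n$ thus yields $f_r$. By Lemma 3.3 it keeps $P$ simple and has the required cost. After $O(\log(2+c_{\max}))$ calls we set $y=f_0$ and proceed to Step 2. Only the current distances and the fields of Ascent are stored. □

## 4. Comparison with Earlier Auction Algorithms

The Modified Auction Algorithm of [7] has no bound in terms of $n$ alone. Take arcs $(s,1)$, $(s,2)$, $(1,2)$ and $(2,1)$ of length 1, an arc $(1,t)$ of large integer length $M$, and zero prices. The candidate path alternates between $(s,1)$ and $(s,2)$, and each visit raises the price of node 1 or 2 by at most 2. The arc $(1,t)$ cannot be entered until $\pi_1\ge M$, so $\Omega(M)$ moves are made.

Graph reduction removes this dependence on the lengths. It does not remove the following obstacle.

**Proposition 4.1.** *Consider a deterministic single-path algorithm that starts with zero prices. Suppose that, on every instance with positive lengths satisfying Assumptions 1–4 of [7], it reaches $t$ and its candidate path is always a shortest path to its terminal node. Then for every odd $n\ge3$ there is such an instance, with $n$ nodes and $n$ arcs, on which it makes at least $(n^2-1)/4$ moves.*

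**Proof.** Let $n=2h+1$. Take the two paths $(s,u_1,\dots,u_h,t)$ and $(s,v_1,\dots,v_h)$, where $v_h=t$. Give $(s,u_1)$ length 2 and all other arcs length 4. The distances from $s$ are $d(u_i)=4i-2$ and $d(v_i)=4i$.

Suppose that a node $z$ becomes terminal while some node $x$ with $d(x)<d(z)$ has never been terminal. Insert an arc $(x,z)$ of length 1, replacing the existing arc if there is one. The graph remains acyclic and satisfies the assumptions. The algorithm has not inspected the arcs leaving $x$, so on the new instance it reaches $z$ by the same path. That path has length $d(z)>d(x)+1$, a contradiction.

The nodes therefore first become terminal in the order $u_1,v_1,\dots,u_h,v_h$. Passing from the shortest path to $u_i$ to the shortest path to $v_i$ takes at least $2i$ moves. The total is at least $h(h+1)=(n^2-1)/4$. □

The proposition applies to the standard auction algorithm [4] and, by [7, Lemma 3.2], to the modified one. It also applies when they are combined with graph reduction as in [6, 19], since the deletion of arcs entering a node can be recorded at that node. Our bids escape the bound by exploring and pricing a region before its distances from $s$ are known.

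## 5. Conclusions

Given dual feasible prices, the finite termination guarantee of [7] can be replaced by a deterministic bound of $n^{1+o(1)}$ extensions and contractions for arbitrary real lengths. This is optimal up to the $n^{o(1)}$ factor. The algorithm that attains it stores $n^{o(1)}$ words per node and allows a node to occur twice on the candidate path. For integer data the path can be kept simple, at the cost of a factor logarithmic in the largest reduced cost.

The bounds are asymptotic, and we have made no computational experiments. We leave open whether a deterministic algorithm can reduce the overhead to a power of $\log n$, and whether the bound for real lengths can be attained with a simple candidate path.
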